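# One Reduction for All Pooling Problems with Single-Flow Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the pooling problem, flow travels from sources through pools to sinks, and bounds on its composition apply at the sinks. Haugland introduced four variants that limit the number of flow-carrying arcs at each pool, and proved them NP-hard. His proof combines three reductions, two of which are imported from earlier work. We replace them by one short reduction from bin packing. In the instances it produces, the quality bounds already force every pool to use at most one entering and one leaving arc, so the four variants coincide. The proof also shows that all four are strongly NP-hard. Two supplements, not needed for this proof, show that the hardness persists when there are no qualities, and when there is one quality and all in-degrees and out-degrees are at most two.

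## KEYWORDS

Network flow, pooling problem, computational complexity, bin packing

## 1 INTRODUCTION

When raw materials share a tank, every stream drawn from the tank has the same composition. A network flow model with requirements on the final products must therefore track the contents of the flow as well as its amount. The resulting *pooling problem* goes back to Haverly [6], and its applications are surveyed in [7].

Alfaki and Haugland [1] proved that the problem is strongly NP-hard, even with a single pool. Haugland [4] proved NP-hardness for several other instance classes. One has two sources, two sinks and one quality. Another has out-degrees at most two, and a third has in-degrees at most two. Boland, Kalinowski and Rigterink [2] give an overview of these results.

In some plants, a tank can be filled through only one inlet or emptied through only one outlet. Haugland [5] defined four pooling problems with restrictions of this kind, and proved that they are NP-hard [5, Proposition 3.1]. His proof has three parts:

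- Two of the problems are handled by a reduction from MAXIMUM 2-SATISFIABILITY [4, Theorem 6], together with a property of all feasible solutions to the instances constructed there.
- The third is handled analogously by a reduction from MINIMUM 2-SATISFIABILITY [4, Theorem 7].
- The fourth is handled by a separate reduction from PARTITION.

After defining the problems (Section 2), we prove the whole proposition by one reduction, without gadgets and without distinguishing between the four problems (Section 3). The only external fact used is the hardness of BIN PACKING. The idea is to give each bin its own source, sink and substance, and to let each sink reject all substances but its own. No pool can then serve two bins. The earlier proof yields, as by-products, hard instances without qualities or with small degrees. To show that these are not lost, we recover them for all four problems (Section 4).

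Several ingredients are borrowed. Items are represented by pools and bins by sinks, as in the PARTITION reduction in [5]. Giving each source a quality of its own is in the spirit of [1]. The closest result for the standard problem is [4, Theorem 3], a reduction from bin packing with two bins to instances with two sources and two sinks. We rely on [2, 5] for our account of [4], and claim no novelty for the two-bin case of our network. The contribution of Section 3 is the observation that one family of instances settles all four problems, each in the strong sense.

## 2 NOTATION AND PROBLEM DEFINITION

We use the notation of [5]. The nodes of a directed graph $D=(N,A)$ are divided into sources $S$, pools $P$ and sinks $T$. The arc set is $A=A_S\cup A_T$, where $A_S\subseteq S\times P$ and $A_T\subseteq P\times T$. Node $i$ has capacity $b_i$, and arc $(i,j)$ has unit cost $c_{ij}$. For each member $k$ of a finite set $K$ of *qualities*, source $s$ has a concentration $q_s^k$, and sink $t$ has a concentration bound $q_t^k$.

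A *flow* is a vector $x\in\mathbb{R}_+^A$ such that inflow equals outflow at each pool, and at most $b_i$ units pass through each node $i$. Concentrations induced by $x$ satisfy $w_s^k=q_s^k$ at the sources, and

$$w_j^k\sum_{i:(i,j)\in A}x_{ij}=\sum_{i:(i,j)\in A}w_i^kx_{ij}\qquad j\in P\cup T,\ k\in K. \tag{1}$$

At a node that receives no flow, $w_j^k$ can be chosen freely and affects no other node. An arc is *active* if it carries positive flow.

*Definition 2.1.* In the STANDARD POOLING PROBLEM, a flow is feasible if it induces concentrations with $w_t^k\le q_t^k$ for all $t\in T$ and $k\in K$. The task is to find a feasible flow of minimum cost $\sum_{(i,j)\in A}c_{ij}x_{ij}$.

*Definition 2.2.* The four *single-flow problems* add the following requirement at every pool:

- SINGLE-IN: at most one entering arc is active.
- SINGLE-OUT: at most one leaving arc is active.
- SINGLE-IN-AND-OUT: both of these conditions hold.
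- SINGLE-IN-OR-OUT: at least one of these conditions holds.

An instance of BIN PACKING consists of positive integers $a_1,\dots,a_n$, $B$ and $m\le n$. It asks for a *packing*, that is, a map $f:\{1,\dots,n\}\to\{1,\dots,m\}$ with $\sum_{i:f(i)=j}a_i\le B$ for every $j$. Deciding whether a packing exists is strongly NP-complete [3, Problem SR1].

## 3 COMPLEXITY

**PROPOSITION 3.1.** *Each of the four problems in Definition 2.2 is strongly NP-hard.*

PROOF. Given an instance of BIN PACKING, create a pool $p_i$ of capacity $a_i$ for each item $i$. For each bin $j$, create a source $s_j$ and a sink $t_j$, both of capacity $B$. Let $A_S=S\times P$ with unit costs $-1$, and let $A_T=P\times T$ with unit costs $0$. Finally, let $K=\{1,\dots,m\}$ and

$$q_{s_j}^k=q_{t_j}^k=\begin{cases}1&\text{if }k=j,\\0&\text{otherwise.}\end{cases}$$

Suppose that a flow meets the quality bounds, and that $(s_j,p)$ and $(p,t_l)$ are active. By (1), concentrations are non-negative wherever there is flow, and quality $j$ has positive concentration at $p$, and hence at $t_l$. The bound $q_{t_l}^j$ then forces $l=j$. Thus all flow through a pool follows one path $(s_j,p,t_j)$. Conversely, a flow of this form satisfies all the requirements of Definition 2.2. It also meets the quality bounds, because $t_j$ receives material from $s_j$ only.

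The four problems therefore have the same feasible flows. Each pool $p_i$ carries an amount $z_i$ from $s_{f(i)}$ to $t_{f(i)}$, for some bin $f(i)$, subject only to the capacities

$$0\le z_i\le a_i\quad(i=1,\dots,n),\qquad\sum_{i:f(i)=j}z_i\le B\quad(j=1,\dots,m).$$

The cost is $-\sum_iz_i$, so the minimum cost is $-\sum_ia_i$ if and only if a packing exists. The instance has polynomial size, and its data all belong to $\{-1,0,1,a_1,\dots,a_n,B\}$. Hence the hardness is strong. $\square$

This completes the proof of [5, Proposition 3.1]. Since BIN PACKING with $m=2$ contains the NP-complete PARTITION PROBLEM [3], the same proof gives:

**OBSERVATION 1.** *The four problems are NP-hard, in the ordinary sense, when $|S|=|T|=|K|=2$.*

## 4 RESTRICTED INSTANCE CLASSES

The instances above have many qualities and many arcs. This section, on which Section 3 does not depend, shows that neither feature is necessary.

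### 4.1 Instances without Qualities

The last step of the next proof uses two private sources per pool, a device taken from [5, Proposition 5.2].

**PROPOSITION 4.1.** *The four problems in Definition 2.2 are strongly NP-hard when $K=\emptyset$.*

PROOF. Delete the qualities from the instance in Section 3. A packing still gives a SINGLE-IN-AND-OUT flow of cost $-\sum_ia_i$. Conversely, a flow of this cost fills every pool. If each pool has only one active entering arc, the sources chosen by the pools define a packing. If each has only one active leaving arc, the chosen sinks do. This covers all the problems except SINGLE-IN-OR-OUT.

For that problem, replace $S$ by $2n$ sources. Each pool $p_i$ gets two of them, of capacity $a_i/2$, joined only to $p_i$ by arcs of cost $-1$. A packing gives a SINGLE-OUT flow of cost $-\sum_ia_i$. Conversely, a feasible flow of this cost uses both arcs entering each pool. Each pool then has only one active leaving arc, and the chosen sinks define a packing. $\square$

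### 4.2 Instances with Small Degrees

We reduce from INDEPENDENT SET, which is NP-complete [3]. The alternating chains in the proof adapt the truth-setting components from the classical hardness proof for three-dimensional matching [3].

**PROPOSITION 4.2.** *The problems in Definitions 2.1 and 2.2 are strongly NP-hard when $|K|=1$, all capacities equal one, and all in-degrees and out-degrees are at most two.*

PROOF. Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$ without isolated vertices, and let $\alpha(G)$ be its independence number. Create a pool $p_e$ for each $e\in E$. For a vertex $v$ with neighbors $u_1<\dots<u_{d_v}$, create sources $s_{vi}$, sinks $t_{vi}$, further pools $r_{vi}$, and the paths

$$h_{vi}=(s_{vi},\,p_{\{v,u_i\}},\,t_{vi})\quad(1\le i\le d_v),\qquad g_{vi}=(s_{vi},\,r_{vi},\,t_{v,i+1})\quad(1\le i<d_v).$$

These paths are arc-disjoint, and $A$ consists of their arcs. All in-degrees and out-degrees are at most two. Let all capacities be one. Put $q_{s_{vi}}=q_{t_{vi}}=0$ if $u_i<v$, and $q_{s_{vi}}=q_{t_{vi}}=1$ otherwise. On each listed path, one arc has cost $-1$ and the other has cost $0$. The arc of cost $-1$ is the first if the source has concentration $1$, and the second otherwise. With $L=\sum_v(d_v-1)$, we show that the minimum cost is $-L-\alpha(G)$ in all five problems.

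Let $U$ be a maximum independent set. Send one unit along every $h_{vi}$ with $v\in U$, and along every $g_{vi}$ with $v\notin U$. These paths are node-disjoint. The quality bounds hold because $q_{s_{vi}}=q_{t_{vi}}$ is non-decreasing in $i$. The flow is thus feasible in all five problems, and it costs $-L-\alpha(G)$.

Conversely, let $x$ be feasible in the STANDARD POOLING PROBLEM. For each listed path $h$, let $z(h)$ be the flow on its arc of cost $-1$. We claim that

(a) at most one of the two listed paths through $p_e$ has positive $z$-value, and

(b) both arcs of a listed path $h$ carry at least $z(h)$.

The listed paths through $p_e$ have the form $(s,p_e,t)$ with $q_s=q_t=1$, and $(s',p_e,t')$ with $q_{s'}=q_{t'}=0$. Their $z$-values are $x_{sp_e}$ and $x_{p_et'}$. If both were positive, (1) would give $w_{t'}>0$, which proves (a). If $x_{sp_e}>0$, all flow through $p_e$ therefore goes to $t$. If $x_{p_et'}>0$, all of it comes from $s'$. This proves (b) for the paths $h_{vi}$. For the paths $g_{vi}$, (b) is flow conservation.

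Consecutive paths in the chain $h_{v1},g_{v1},h_{v2},\dots,h_{vd_v}$ share a source or a sink. By (b), their $z$-values add up to at most one. When any one $h_{vi}$ is removed, the rest of the chain splits into $d_v-1$ consecutive pairs. The $z$-values in the chain thus add up to at most

$$d_v-1+\mu_v,\qquad\text{where }\mu_v=\min_iz(h_{vi})\le1.$$

By (a), the vertices with $\mu_v>0$ are independent. Summing over $v$ shows that $x$ costs at least $-L-\alpha(G)$. The construction has polynomial size and all data belong to $\{-1,0,1\}$, so the hardness is strong. $\square$

Boland et al. [2, Section 4, Problems 2 and 3], following Haugland, ask whether the STANDARD POOLING PROBLEM with one quality is solvable in polynomial time when the in-degrees, or the out-degrees, are at most two. By Proposition 4.2, both answers are negative unless P = NP. We are not aware of an earlier answer.

## 5 CONCLUSIONS

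The four single-flow problems need no separate hardness proofs. When each sink accepts material from only one source, and different sinks accept different sources, the single-flow constraints hold automatically. What remains is to assign pools to source–sink pairs, and this contains bin packing. Short additional arguments give strong NP-hardness without qualities, and with one quality and in-degrees and out-degrees at most two.
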